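# Three-way Learnability Revisited: A Corrected Bound with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article re-examines the sample complexity theorem of Campagner and Ciucci for Three-way Decision (TWD). The theorem cannot be proved at its stated strength, because it is false: we give a class on which it promises success with $O(d)$ examples, while its algorithm fails with certainty on $d^2-d$ examples. We then change one term of the bound, keeping the assumptions, the algorithm and the guarantee, and give a short proof of the corrected theorem from Sauer's lemma and the inequalities of Jensen and Markov. Finally, we show that the corrected bound is optimal up to a constant factor.**

## I. Introduction

Classifiers that may abstain have been studied in learning theory under several names, including selective prediction [1] and reliable learning [2]. In Three-way Decision (TWD), abstention is built into each hypothesis, which may accept an instance, reject it, or leave it undecided.

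Campagner and Ciucci [3] extended the *Probably Approximately Correct* (PAC) framework to this setting. Their main result [3, Theorem 2] bounds the sample complexity of a three-way form of empirical risk minimization (ERM) through two dimensions, one for errors and one for abstentions. Their argument applies the Fundamental Theorem of Learning twice.

Our aim is a simple proof of that result which does not use the Fundamental Theorem as a black box. **The statement in [3] is false, so we prove a corrected version.** The error term of the bound must involve both dimensions, and it must carry a logarithmic factor. The correction is the best possible for every algorithm that the framework allows.

Section II recalls orthopairs (Section II-A) and the relevant learning theory (Section II-B). Section III gives the counterexample and proves the corrected theorem, whose optimality is shown in Section III-A. Section IV concludes with some open questions.

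## II. Background

### A. Three-way Decision and Orthopairs

Let $X$ be the instance space, let $Y=\{0,1\}$, and write $[n]=\{1,\dots,n\}$.

**Definition 1.** *An* orthopair *is a pair $O=(P_O,N_O)$ of disjoint subsets of $X$. It predicts $1$ on $P_O$, predicts $0$ on $N_O$, and abstains on its* boundary *$Bnd_O=X\setminus(P_O\cup N_O)$. Its* error set *is $Err_O=(P_O\times\{0\})\cup(N_O\times\{1\})$.*

A class $\mathcal O$ of orthopairs has two dimensions.

**Definition 2** ([3])**.** *$AVC(\mathcal O)$ is the VC dimension of $\{Bnd_O:O\in\mathcal O\}$. $EVC(\mathcal O)$ is the supremum of the sizes of the sets $T\subseteq X$ on which every binary labelling is produced by some $O\in\mathcal O$ that does not abstain on $T$.*

### B. Computational Learning Theory

Let $\mathcal D$ be a distribution on $X\times Y$, and let $S=(z_1,\dots,z_m)\sim\mathcal D^m$ be a sample with set of instances $S_X$. For an event $F$, we write $S(F)$ for the fraction of the $z_i$ lying in $F$. A set $B\subseteq X$ is identified with the event $B\times Y$. We make the usual measurability assumptions, which hold automatically when $X$ is countable.

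For a family of sets $\mathcal F$, let $\Pi_{\mathcal F}(n)$ be the largest number of *traces* $F\cap T$, $F\in\mathcal F$, on a set $T$ of at most $n$ points. Our upper bound uses only one result from learning theory.

**Theorem 1** (Sauer's lemma [4])**.** *If $\mathcal F$ has VC dimension at most $r$ and $n\ge r\ge1$, then $\Pi_{\mathcal F}(n)\le(en/r)^r$.*

Orthopairs are the same objects as the partial concepts of Alon et al. [5], and $EVC$ is their VC dimension. That work already shows that this dimension alone does not control proper learners. It is also known that ERM succeeds when the supports form a VC class as well; see [5] and [6, Proposition 2]. Lemma 2 below is a quantitative form of this observation. Rates for a related abstention problem, up to logarithmic factors, are given in [7].

Our two probabilistic lemmas are classical in content. Lemma 1 is a linearized relative deviation inequality [8]. Its proof combines the ghost sample of Vapnik and Chervonenkis [9] with an exponential moment, as in the work of Catoni [10] and Portier [11]. Lemma 3 is the optimal uniform convergence bound, which rests on chaining [12], [13]. Chaining along sample sizes also appears in [14].

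The simplest complete treatment of optimal uniform convergence that we know is by Csikós and Mustafa [15], who prove a more general relative bound for finite set systems. It uses Chernoff's bound, a preliminary estimate with an extra logarithm, a packing lemma, chaining, and two-stage sampling. We keep their decomposition of a set into successive differences. Our simplification is that one inequality supplies the approximating sets, controls every link of the chain including the last, and also bounds the error rate.

## III. Three-way Learning

We first recall the framework of [3]. Given an abstention cost $\lambda_a\in(0,1/2)$, the error and abstention rates of $O$ are

$$\mathcal E_{\mathcal D}(O)=\mathcal D(Err_O),\qquad \mathcal A_{\mathcal D}(O)=\lambda_a\,\mathcal D(Bnd_O).$$

The empirical rates $\mathcal E_S$ and $\mathcal A_S$ are defined in the same way. The distribution is *weakly realizable* if $\mathcal O^{OPT}=\{O\in\mathcal O:\mathcal E_{\mathcal D}(O)=0\}$ is nonempty. It is *strongly realizable* if some member of $\mathcal O^{OPT}$ also has $\mathcal A_{\mathcal D}(O)=0$.

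Throughout, $\epsilon,\delta\in(0,1)$ and $\alpha\in(0,\lambda_a)$. An orthopair $O$ *$(\epsilon,\alpha)$-fails* if

$$\mathcal E_{\mathcal D}(O)>\epsilon\qquad\text{or}\qquad \mathcal A_{\mathcal D}(O)>\inf_{O^*\in\mathcal O^{OPT}}\mathcal A_{\mathcal D}(O^*)+\alpha .$$

**Definition 3.** *An algorithm with outputs in $\mathcal O$* three-way learns *$\mathcal O$ with sample complexity $m_{\mathcal O}(\epsilon,\delta,\alpha)$ if, for every weakly realizable $\mathcal D$ and every $m\ge m_{\mathcal O}(\epsilon,\delta,\alpha)$, its output $(\epsilon,\alpha)$-fails with probability less than $\delta$.*

**Definition 4.** Three-way Risk Minimization *(TWRM) returns an orthopair $\hat O\in\mathcal O$ with the largest abstention rate on $X\setminus S_X$, subject to*

$$\mathcal E_S(\hat O)=\min_{O\in\mathcal O}\mathcal E_S(O),\qquad \mathcal A_S(\hat O)=\min_{O\in\mathcal O^{OPT}}\mathcal A_S(O).\tag{1}$$

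Since $\mathcal O^{OPT}$ depends on $\mathcal D$, one may prefer to read it in (1) as the set of minimizers of $\mathcal E_S$. Our results hold under both readings and for any way of breaking ties.

Let $d_a=AVC(\mathcal O)$ and $d_e=EVC(\mathcal O)$. The claim of [3, Theorem 2] is that, under weak realizability, TWRM $(\epsilon,\alpha)$-fails with probability less than $\delta$ once $m$ exceeds

$$O\left(\max\left\{\frac1\epsilon\Big(d_e+\ln\frac1\delta\Big),\ \Big(\frac{\lambda_a}{\alpha}\Big)^2\Big(d_a+\ln\frac1\delta\Big)\right\}\right).\tag{2}$$

**Proposition 1.** *For every $d\ge2$ there are a finite class with $d_a=d$ and $d_e=0$, and a weakly realizable distribution, such that TWRM has error $1/(3d)$ on every sample of size $m\le d^2-d$.*

*Proof.* Let $X=[d^2]\times\{0,1,2\}$, and call $\{i\}\times\{0,1,2\}$ the $i$-th block. Instances are uniformly distributed. The points $(i,0)$ have label $0$ and all others have label $1$. For each $I\subseteq[d^2]$ with $|I|\le d$, the class contains

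$$O_I=\Big(\big(I\times\{0\}\big)\cup\big(([d^2]\setminus I)\times\{1,2\}\big),\ \emptyset\Big).$$

No member predicts $0$, so $d_e=0$. Each point of block $i$ records, through its membership in the boundary, exactly whether $i\in I$. Hence $d_a$ is the VC dimension of the sets $I$, which is $d$. Moreover $\mathcal E_{\mathcal D}(O_I)=|I|/(3d^2)$, so $\mathcal O^{OPT}=\{O_\emptyset\}$.

The first constraint in (1) says that no $(i,0)$ with $i\in I$ was observed. On the sample, such an $O_I$ abstains wherever $O_\emptyset$ does, and also at every observed point in the blocks of $I$. So (1) holds exactly when all blocks of $I$ are unobserved. Each of these blocks contributes two unobserved boundary points instead of one, so TWRM maximizes $|I|$. At least $d$ blocks are unobserved, and therefore $|I|=d$. □

For $\epsilon=1/(4d)$, $\alpha=\lambda_a/2$ and $\delta=1/2$, the bound (2) is $O(d)$. Thus the claim is false, even if the $O(\cdot)$ is allowed to hide logarithmic factors.

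The argument in [3] has two gaps. After its Eq. (13), it treats the maximally informative orthopairs as binary classifiers, although they may abstain: above, every $O_I$ is maximal. It also quotes the realizable bound for ERM without the factor $\ln(1/\epsilon)$, which is necessary in general [16].

We now turn to the corrected theorem. Its proof rests on the following inequality.

**Lemma 1.** *Let $\Pi_{\mathcal F}(2m)\le K$, $L>0$ and $0<t\le1$. Each of the following holds with probability at least $1-2Ke^{-L}$:*

*(a) every $F\in\mathcal F$ with $S(F)=0$ has $\mathcal D(F)\le 2L/m$;*

*(b) every $F\in\mathcal F$ has $|\mathcal D(F)-S(F)|\le 2t\,\mathcal D(F)+2L/(tm)$.*

*Proof.* Draw an independent sample $(z'_1,\dots,z'_m)\sim\mathcal D^m$ and fix $s\in\{t,-t\}$. With $a_i=\mathbb 1_F(z_i)$ and $a'_i=\mathbb 1_F(z'_i)$, put

$$W_F=\prod_{i=1}^m\exp\Big(s(a_i'-a_i)-\tfrac{t^2}{2}(a_i'+a_i)\Big).$$

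Swapping each pair $z_i,z'_i$ by an independent fair coin preserves the joint law. Averaged over its coin, the $i$-th factor is at most $1$: this is clear if $a_i=a_i'$, and otherwise the average is $e^{-t^2/2}\cosh t\le1$. As $W_F$ depends only on the trace of $F$ on the $2m$ points, summing over traces gives $\mathbb E\sup_F W_F\le K$.

By Markov's inequality, $\mathbb E[\sup_FW_F\mid S]\le e^L$ for both signs of $s$, except with probability $2Ke^{-L}$. In that case Jensen's inequality gives $\mathbb E[\ln W_F\mid S]\le L$ for every $F$ and both signs, that is,

$$|\mathcal D(F)-S(F)|\le\frac t2\big(\mathcal D(F)+S(F)\big)+\frac{L}{tm}.$$

For (a), take $t=1$. For (b), substitute $S(F)\le\mathcal D(F)+|\mathcal D(F)-S(F)|$ on the right and use $t\le 1$. □

To apply Lemma 1 to errors, we count the traces of the error sets. Both dimensions enter here.

**Lemma 2.** *If $n\ge d=\max\{d_a,d_e\}\ge1$, the sets $Err_O$ have at most $(en/d)^{2d}$ traces on any $n$ examples.*

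*Proof.* Let $T$ be the set of instances of these examples. By Theorem 1, $Bnd_O\cap T$ takes at most $(en/d)^d$ values. The orthopairs sharing a value $B$ are binary classifiers on $T\setminus B$, where they have VC dimension at most $d_e$. So they label $T\setminus B$ in at most $(en/d)^d$ ways. The set $B$ and this labelling determine the trace of $Err_O$. □

For abstentions, we apply Lemma 1 at a sequence of scales.

**Lemma 3.** *Let $r\ge1$ be an integer and let $\mathcal B$ have VC dimension at most $r$. With probability at least $1-e^{-r}$, every $B\in\mathcal B$ has $|\mathcal D(B)-S(B)|\le504\sqrt{r/m}$.*

*Proof.* We may assume $m>r$. Let $n_k=4^kr$, and let $J\ge1$ be the least index with $n_J\ge m$. For $k\ge 1$, Theorem 1 gives $\Pi_{\mathcal B}(2n_k)\le K_k:=(2e4^k)^r$. Note that $2K_k^2\le(128e^2)^{kr}\le e^{7kr}$.

Apply Lemma 1(a) to the symmetric differences of members of $\mathcal B$, with sample size $n_k$, $K=K_k^2$ and $L=9kr$. Its conclusion has positive probability. We can therefore fix $n_k$ points such that any two members of $\mathcal B$ agreeing on them differ on a set of probability at most $18k4^{-k}$. Fix one representative in $\mathcal B$ for each trace on these points. None of these choices depends on $S$.

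For $B\in\mathcal B$ and $0<k<J$, let $B_k$ be the representative of $B$ at level $k$. Set $B_0=\emptyset$ and $B_J=B$. For $1\le k\le J$, define

$$\mathcal F_k=\{B_k\setminus B_{k-1},\ B_{k-1}\setminus B_k\ :\ B\in\mathcal B\}.$$

Every set in $\mathcal F_k$ has probability at most $90k4^{-k}$. This is trivial for $k=1$ and follows from the triangle inequality for $k>1$.

On any $2m$ points, the sets $B_k$ have at most $K_k$ traces. For $k<J$ there are at most $K_k$ such sets, and for $k=J$ we have $m\le n_J$. Hence $\Pi_{\mathcal F_k}(2m)\le2K_k^2\le e^{7kr}$.

Now apply Lemma 1(b) to $\mathcal F_k$, with $L=9kr$ and $t=2^{k-1}\sqrt{r/m}$. Here $t\le1$ because $n_{k-1}<m$. Except with probability $2e^{-2kr}$,

$$|\mathcal D(F)-S(F)|\le(90+36)\,k2^{-k}\sqrt{r/m}\qquad\text{for all }F\in\mathcal F_k.$$

The exceptional probabilities sum to at most $2/(e^{2r}-1)\le e^{-r}$. Since $\mathbb 1_B=\sum_{k=1}^J(\mathbb 1_{B_k\setminus B_{k-1}}-\mathbb 1_{B_{k-1}\setminus B_k})$ and $\sum_{k\ge1}k2^{-k}=2$, the deviation of $B$ is at most $2\cdot126\cdot2\sqrt{r/m}$. □

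The corrected theorem differs from (2) only in that $d_e$ becomes $(d_a+d_e)\ln(2/\epsilon)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $AVC(\mathcal O)=d_a$ and $EVC(\mathcal O)=d_e$ be finite, let $\mathcal D$ be weakly realizable, and put*

$$M=\max\left\{\frac1\epsilon\Big((d_a+d_e)\ln\frac2\epsilon+\ln\frac1\delta\Big),\ \Big(\frac{\lambda_a}{\alpha}\Big)^2\Big(d_a+\ln\frac1\delta\Big)\right\}.\tag{3}$$

*If $m\ge CM$, then TWRM $(\epsilon,\alpha)$-fails with probability less than $\delta$.*

*Proof.* Any fixed $O^*\in\mathcal O^{OPT}$ almost surely makes no error on $S$. So, under either reading of (1), almost surely

$$\mathcal E_S(\hat O)=0,\qquad\mathcal A_S(\hat O)\le\mathcal A_S(O^*).\tag{4}$$

Let $d=\max\{d_a,d_e\}$. If $d=0$, then $\mathcal O$ has a single element and there is nothing to prove. Assume $d\ge1$.

*Errors.* Use (4), Lemma 2, and Lemma 1(a) with $L=\epsilon m/2$ to get

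$$\Pr\big(\mathcal E_{\mathcal D}(\hat O)>\epsilon\big)\le2\Big(\frac{2em}{d}\Big)^{2d}e^{-\epsilon m/2}\le2\Big(\frac{16}\epsilon\Big)^{2d}e^{-\epsilon m/4}.\tag{5}$$

The second step is $eu\le e^u$ with $u=\epsilon m/(8d)$. The right side is less than $\delta/2$ once $m>\frac4\epsilon\big(2d\ln\frac{16}\epsilon+\ln\frac4\delta\big)$.

*Abstentions.* If $d_a=0$, all boundaries coincide and there is no excess abstention. Otherwise, apply Lemma 3 to the boundaries with $r=d_a+\lceil\ln(2/\delta)\rceil$. Once $m\ge(1008\lambda_a/\alpha)^2r$, with probability at least $1-\delta/2$ we have $|\mathcal A_{\mathcal D}-\mathcal A_S|\le\alpha/2$ on all of $\mathcal O$. Then (4) gives

$$\mathcal A_{\mathcal D}(\hat O)\le\mathcal A_S(\hat O)+\frac\alpha2\le\mathcal A_S(O^*)+\frac\alpha2\le\mathcal A_{\mathcal D}(O^*)+\alpha .$$

Take $O^*$ with the least abstention rate in $\mathcal O^{OPT}$, or let it run through a minimizing sequence. Both requirements on $m$ follow from $m\ge CM$ for a large enough $C$, and a union bound completes the proof. □

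In particular, the original bound (2) is valid whenever $(d_a+d_e)\ln(2/\epsilon)/\epsilon$ is at most a constant times the maximum in (2). Under strong realizability, the dependence on $\alpha$ improves.

**Corollary 1.** *If $\mathcal D$ is strongly realizable, the second term of (3) can be replaced by $\frac{\lambda_a}{\alpha}\big(d_a\ln\frac{2\lambda_a}{\alpha}+\ln\frac1\delta\big)$.*

*Proof.* We may assume $d_a\ge1$. By (4), $S(Bnd_{\hat O})=0$ almost surely. So (5) applies to the boundaries, with $d_a$ in place of $d$ and $\alpha/\lambda_a$ in place of $\epsilon$. □

### A. Three-way Learning and Lower Bounds

We finally show that no smaller bound in terms of $d_a$ and $d_e$ could replace (3). This subsection is not needed for Theorem 2.

We use the classical agnostic lower bound [17, Theorem 5.2], which holds with an absolute constant $c_0>0$. For a binary class of VC dimension $d\ge1$ and $\gamma,\delta<c_0$, an algorithm that achieves excess error at most $\gamma$ with probability at least $1-\delta$, under every distribution, needs at least $c_0(d+\ln\frac1\delta)/\gamma^2$ examples.

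**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all integers $d_a\ge1$, $d_e\ge0$ and all $\epsilon,\delta,\alpha/\lambda_a<c$, there is a finite class with $AVC(\mathcal O)\le d_a$ and $EVC(\mathcal O)\le d_e$ on which every algorithm as in Definition 3 has $m_{\mathcal O}(\epsilon,\delta,\alpha)\ge cM$.*

*Proof.* It suffices to treat the terms of $M$ separately and to take the class corresponding to the largest one.

*1) The term $(d/\epsilon)\ln(2/\epsilon)$, where $d=\max\{d_a,d_e\}$.* We follow a folklore argument, which [16] traces to Daniely and Shalev-Shwartz [18]. Let $n=\lfloor d/(2\epsilon)\rfloor\ge64d$ and $X=[n+d]$. If $d=d_a$, take all orthopairs $(P,\emptyset)$ with $|P|=d$; this class has $AVC\le d$ and $EVC=0$. Otherwise take all $(P,X\setminus P)$ with $|P|=d$; this class has $AVC=0$ and $EVC\le d$.

Choose a $d$-set $T\subseteq X$ uniformly, and let $\mathcal D$ be uniform on $(X\setminus T)\times\{0\}$. The error of $P$ is $|P\setminus T|/n$, which vanishes for $P=T$.

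Let $m=\lfloor\frac n4\ln\frac nd\rfloor$. The number $U$ of unobserved points of $X\setminus T$ has mean $\mu=n(1-1/n)^m\ge\sqrt{nd}\ge8d$. Its variance is at most $\mu$, because $(1-2/n)^m\le(1-1/n)^{2m}$. By Chebyshev's inequality, $U\ge4d$ with probability at least $1/2$.

Given such a sample, $T$ is uniform among the $d$-subsets of $X\setminus S_X$. So the output $P$ satisfies $\mathbb E|P\cap T|\le d/4$, and $|P\cap T|<d/2$ with conditional probability at least $1/2$. In that case its error exceeds $d/(2n)\ge\epsilon$. Hence, for some $T$, the algorithm fails with probability at least $1/4$.

*2) The term $\ln(1/\delta)/\epsilon$.* Let $X=\{0,1,2\}$ and $\mathcal O=\{(\{1\},\emptyset),(\{2\},\emptyset)\}$, so that $AVC=1$ and $EVC=0$. For $j=1,2$, let $\mathcal D_j$ put mass $2\epsilon$ on $(j,0)$ and the rest on $(0,0)$. On $m$ copies of $(0,0)$, the algorithm returns some $(\{j\},\emptyset)$ with probability at least $1/2$. Under $\mathcal D_j$ it then fails with probability at least $\frac12(1-2\epsilon)^m\ge\frac12e^{-4\epsilon m}$. This is at least $\delta$ for $m\le\frac1{4\epsilon}\ln\frac1{2\delta}$.

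*3) The abstention term.* Let $X=[d_a]\times\{0,1\}$, with every instance labelled $1$. For each $h:[d_a]\to\{0,1\}$, let $O_h=(\{(u,h(u)):u\in[d_a]\},\emptyset)$. This class has $AVC=d_a$ and $EVC=0$. No $O_h$ makes errors, and $\mathcal A_{\mathcal D}(O_h)=\lambda_a\Pr(h(u)\ne v)$ for a random instance $(u,v)$. A three-way learner is therefore an agnostic learner for $\{0,1\}^{[d_a]}$ with $\gamma=\alpha/\lambda_a$, and the classical lower bound applies. □

The second class in part 1 has no abstentions, and its distributions are strongly realizable. Thus the logarithmic factor is also missing from [3, Corollary 1].

## IV. Conclusion

We showed that the bound of [3, Theorem 2] is false, and that it becomes true and optimal when $d_e$ is replaced by $(d_a+d_e)\ln(2/\epsilon)$. The qualitative conclusion of [3] stands: TWRM learns every class whose two dimensions are finite. The proof consists of one exponential inequality, one counting argument and one chaining argument. Two questions are left open here:

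- Theorem 3 concerns algorithms with outputs in $\mathcal O$, as Definition 3 requires. What is the optimal sample complexity when any orthopair may be returned?
- Theorem 2 uses only the constraints (1), and never the preference of TWRM for abstaining on unobserved instances. For which classes does this preference remove the logarithmic factor?
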